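# A Short Proof That Predictive Linear-Gaussian Models Subsume Controlled Linear Dynamical Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of a theorem of Rudary and Singh (2006): a controlled linear dynamical system (LDS) with scalar observations can always be replaced by a controlled predictive linear-Gaussian model (cPLG) of the same dimension. The original argument solves for the cPLG's noise parameters by matching the multi-step covariances of a Kalman filter. We instead exhibit the noise term itself. It is a fixed linear function of future LDS noise, so its required properties follow from independence. The proof handles actions and noise together, and it allows feedback policies, unobservable systems and singular covariances. Finally, we obtain the equivalence of the associated quadratic control problems as a corollary.

## 1. Introduction

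A linear dynamical system (LDS) summarizes the past by a distribution over a hidden state. A predictive linear-Gaussian model (PLG) summarizes it by a distribution over the next $n$ observations. Rudary et al. (2005) showed that, for uncontrolled systems with scalar observations, the second description needs no more dimensions than the first. Rudary and Singh (2006) extended this to controlled systems, and theirs is the theorem we reprove. They later treated vector-valued observations (Rudary & Singh, 2008), which we do not consider.

The difficulty is that the predictive model's noise parameters must be constant, although the uncertainty about the hidden state changes with time. The simplest proof of the full statement that we know of is the original one, which has four stages:

1. Write down the covariance of every pair of future observations under the Kalman filter (Rudary et al., 2005, equation (21), whose derivation is omitted there).
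2. Collect these covariances into auxiliary matrices.
3. Solve for each of the two noise parameters, and check by expansion that the filter's time-varying covariance cancels.
4. Add the actions by a separate calculation.

A change of coordinates gives a related equivalence (Sun et al., 2016, Proposition D.1), but for the stationary filter of an observable, uncontrolled system.

In this work, we replace all four stages by one linear combination of $n+1$ consecutive observations, chosen so that the hidden state drops out. This use of the Cayley–Hamilton theorem is not ours. It is the classical route from state-space models to autoregressive moving-average models (Akaike, 1974; see Gilbert, 1993, for a survey of that equivalence, and Ran-Milo et al., 2026, Proposition 17, for a recent noiseless statement). Akaike also used predictions as state. Our contribution is to notice that the residual, left in terms of the original noise, is already the noise term of the cPLG. Its parameters are constant because the LDS noise is i.i.d., and we never need to evaluate them.

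## 2. The cPLG Model

At each time $t\ge 1$, an action $u_t\in\mathbb R^l$ is taken and an observation $Y_t\in\mathbb R$ is received. We write $h_t=(u_1,y_1,\dots,u_t,y_t)$ for the history. A *policy* chooses $u_{t+1}$ as a function of $h_t$, and possibly of a random seed independent of the system's randomness. Primes denote transposes, and $e_1,\dots,e_n$ is the standard basis of $\mathbb R^n$.

An $n$-dimensional cPLG has parameters $g\in\mathbb R^n$, $\Gamma_0,\dots,\Gamma_{n-1}\in\mathbb R^l$, $C\in\mathbb R^n$, $\sigma^2$, and an initial state $(\mu_0,\Sigma_0)$. Its observations follow the trend

$$Y_{t+n+1}=\sum_{k=1}^{n}g_kY_{t+k}+\sum_{i=0}^{n-1}\Gamma_i'u_{t+i+1}+\eta_{t+n+1},\qquad t\ge 0. \tag{1}$$

Let $Z_t$ be the value that $(Y_{t+1},\dots,Y_{t+n})'$ takes if all actions after time $t$ are zero. The state $(\mu_t,\Sigma_t)$ and the noise parameters have the meaning

$$\begin{pmatrix}Z_t\\ \eta_{t+n+1}\end{pmatrix}\Bigg|\,h_t\ \sim\ \mathcal N\left(\begin{pmatrix}\mu_t\\0\end{pmatrix},\begin{pmatrix}\Sigma_t&C\\C'&\sigma^2\end{pmatrix}\right). \tag{2}$$

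The model draws $Y_{t+1}$ from $\mathcal N(e_1'\mu_t,s_t)$, where $s_t=e_1'\Sigma_te_1$, and then moves to the state

$$\mu_{t+1}=G\mu_t+Lu_{t+1}+f_t(y_{t+1}-e_1'\mu_t)/s_t, \tag{3}$$

$$\Sigma_{t+1}=G\Sigma_tG'+F-f_tf_t'/s_t. \tag{4}$$

Terms divided by $s_t$ are dropped if $s_t=0$. Here $G$ is the matrix with $Gz=(z_2,\dots,z_n,g'z)'$, and

$$f_t=G\Sigma_te_1+e_nC'e_1,\qquad F=GCe_n'+e_nC'G'+\sigma^2e_ne_n'.$$

The rows $L_1,\dots,L_n$ of $L$ are determined recursively by

$$L_i=\Gamma_{n-i}'+\sum_{j=1}^{i-1}g_{n-i+j+1}L_j. \tag{5}$$

(This is equation (4) of Rudary and Singh (2006). The version in their Section 2 has misprinted indices.)

Two models are *equivalent* if, under every policy, they give the same distribution over trajectories.

**Theorem 1** (Rudary & Singh, 2006). *For every controlled LDS with scalar observations and state dimension $n$, some cPLG of dimension $n$ is equivalent to it. Indeed, under every policy, the observations of the LDS satisfy (1) and (2), with $\mu_t$ and $\Sigma_t$ generated by (3) and (4).*

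Appendix A.1 defines the LDS, and Appendix A.2 contains the whole proof.

## 3. Optimal Control of the cPLG

The linear-quadratic-Gaussian (LQG) problem for an LDS with state $X_t$ asks for a policy minimizing the expectation of

$$\sum_{\tau=1}^{T}j(X_\tau,u_\tau)+X_{T+1}'W_fX_{T+1},\qquad j(x,u)=x'W_xx+2u'W_{x,u}x+u'W_uu.$$

Here $W_x$ and $W_f$ are positive semidefinite, $W_u$ is positive definite, and we admit policies whose actions have finite second moments. The predictive version (PLQG) has a cost of the same form, with $\mu_{\tau-1}$ in the role of $X_\tau$.

Let $M$ be the observability matrix defined in Appendix A.1. Our construction also yields Theorem 3 of Rudary and Singh (2006), without their comparison of Riccati recursions.

**Corollary 2.** *Suppose $M$ is invertible, and form a PLQG cost by substituting $M^{-1}\mu_{\tau-1}$ for each $X_\tau$. At each time, the expected remaining costs in the two problems differ by a constant that depends on neither the history nor the policy. The problems therefore have the same optimal actions.*

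The proof is in Appendix A.3.

## 4. Parameters of the Equivalent cPLG

Our proof gives each parameter a direct interpretation. We describe these here, in the LDS notation of Appendix A.1. Nothing in this section is needed for the proof.

**Linear Trends** The vector $g$ may be read from the characteristic polynomial of $A$. The rows of $L$ are the impulse responses $HA^{i-1}B$, and (5) converts them to the $\Gamma_i$.

**Noise Parameters** Start the LDS at $X_1=0$ and apply zero actions. Then $\sigma^2$ is the variance of $Y_{n+1}-g'Z_0$, and $C$ is its covariance with $Z_0$. For example, when $n=1$ we have $g=A$ and $\eta_{t+2}=Hw_{t+1}+v_{t+2}-Av_{t+1}$. For independent $w_t$ and $v_t$, this gives $C=-AR$ and $\sigma^2=H^2Q+(1+A^2)R$.

## 5. Conclusion

We have proved that cPLGs subsume controlled LDSs by eliminating the hidden state before taking any expectations. In this order, the Kalman filter, its multi-step covariance formulas and the cancellations among them are all unnecessary. So is a prior result for uncontrolled systems. The only covariance calculation left is the one that produces the model's own update equations.

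## A. Appendices

### A.1. The LDS

A controlled LDS has a hidden state $X_t\in\mathbb R^n$ and evolves by

$$X_{t+1}=AX_t+Bu_t+w_t,\qquad Y_t=HX_t+v_t. \tag{6}$$

The initial state $X_1$ is Gaussian. The pairs $\varepsilon_t=(w_t,v_t)$ are i.i.d. mean-zero Gaussian vectors, independent of $X_1$. Usually $w_t$ and $v_t$ are also taken to be independent, with covariances $Q$ and $R$, but we do not need this. Any covariance may be singular. We write $M$ for the matrix with rows $H,HA,\dots,HA^{n-1}$, which need not be invertible.

We use two textbook facts.

*Cayley–Hamilton.* If $\det(\lambda I-A)=\lambda^n-\sum_{k=0}^{n-1}g_{k+1}\lambda^k$, then $A^n=\sum_{k=0}^{n-1}g_{k+1}A^k$.

*Gaussian conditioning* (e.g., Catlin, 1989). Let a scalar $Y$ and a vector $V$ be jointly Gaussian, with $s=\mathrm{Var}[Y]$ and $f=\mathrm{Cov}[V,Y]$. Then

$$V\mid Y=y\ \sim\ \mathcal N\big(\mathrm E[V]+f(y-\mathrm E[Y])/s,\ \ \mathrm{Var}[V]-ff'/s\big).$$

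If $s=0$, then $Y$ is constant and the terms divided by $s$ are dropped.

### A.2. Proof of Theorem 1

Fix a policy. By conditioning on its seed, we may assume that it is deterministic. The parameters we construct will not depend on it.

First, $X_{t+1}$ is Gaussian given $h_t$. This holds for $t=0$. If it holds for $t$, then by (6) the pair $(Y_{t+1},X_{t+2})$ is Gaussian given $h_t$, because $u_{t+1}$ is then constant and $\varepsilon_{t+1}$ is independent of $(h_t,X_{t+1})$. Conditioning on $Y_{t+1}$ gives the claim for $t+1$.

**Linear Trends** Put $L_j=HA^{j-1}B$. Iterating (6) gives, for $k=0,\dots,n$ and any values of the actions,

$$Y_{t+k+1}=HA^kX_{t+1}+\sum_{i=0}^{k-1}L_{k-i}u_{t+i+1}+N_t^k, \tag{7}$$

where $N_t^k=v_{t+k+1}+\sum_{i=0}^{k-1}HA^{k-1-i}w_{t+i+1}$. In particular, with $N_t=(N_t^0,\dots,N_t^{n-1})'$,

$$Z_t=MX_{t+1}+N_t. \tag{8}$$

Take $g$ from the Cayley–Hamilton theorem. From case $n$ of (7), subtract $g_{k+1}$ times case $k$ for each $k<n$. The state $X_{t+1}$ cancels, and what remains is (1), with

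$$\Gamma_i'=L_{n-i}-\sum_{j=1}^{n-i-1}g_{i+j+1}L_j,\qquad \eta_{t+n+1}=N_t^n-g'N_t.$$

The first of these equations is (5) with $n-i$ in place of $i$. Hence our $L_j$ are the rows of the cPLG's matrix $L$.

**Noise Parameters** The pair $(N_t,\eta_{t+n+1})$ is a linear function of $\varepsilon_{t+1},\dots,\varepsilon_{t+n+1}$, and the function is the same for every $t$. The pair is therefore mean-zero Gaussian, and

$$C=\mathrm{Cov}[N_t,\eta_{t+n+1}],\qquad \sigma^2=\mathrm{Var}[\eta_{t+n+1}]$$

do not depend on $t$. The pair is also independent of $(h_t,X_{t+1})$, which is a function of $X_1,\varepsilon_1,\dots,\varepsilon_t$. So, given $h_t$, equation (8) adds to $N_t$ a Gaussian vector independent of the pair. This proves (2), with $\mu_t=\mathrm E[Z_t\mid h_t]$ and $\Sigma_t=\mathrm{Var}[Z_t\mid h_t]$. The case $t=0$ defines the initial state.

**State Update** It remains to show that these moments obey (3) and (4). With zero actions after time $t$, equation (1) says that $(Y_{t+2},\dots,Y_{t+n+1})'=GZ_t+e_n\eta_{t+n+1}$. By (7), restoring the action $u_{t+1}$ adds $Lu_{t+1}$ to this vector and leaves $Y_{t+1}$ unchanged. Thus

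$$Y_{t+1}=e_1'Z_t,\qquad Z_{t+1}=GZ_t+Lu_{t+1}+e_n\eta_{t+n+1}.$$

By (2), these are jointly Gaussian given $h_t$. Their means are $e_1'\mu_t$ and $G\mu_t+Lu_{t+1}$, their variances are $s_t$ and $G\Sigma_tG'+F$, and their covariance is $f_t$. Conditioning on $Y_{t+1}=y_{t+1}$ gives exactly (3) and (4).

The LDS and the cPLG therefore both draw each $Y_{t+1}$, given $h_t$, from $\mathcal N(e_1'\mu_t,s_t)$. Under the same policy, they give the same distribution over trajectories. ∎

### A.3. Proof of Corollary 2

We use the standard separation argument of LQG theory (e.g., Åström, 1970). In (8), $N_t$ has mean zero and is independent of $(h_t,X_{t+1})$. Hence, given $h_t$, the state $X_{t+1}$ has mean $M^{-1}\mu_t$ and covariance

$$P_{t+1}=M^{-1}\big(\Sigma_t-\mathrm{Var}[N_0]\big)(M^{-1})'.$$

By (4), this covariance depends on neither the history nor the policy. As before, we may take $u_\tau$ to be a function of $h_{\tau-1}$, so

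$$\mathrm E[j(X_\tau,u_\tau)\mid h_{\tau-1}]=j(M^{-1}\mu_{\tau-1},u_\tau)+\mathrm{tr}(W_xP_\tau).$$

In the same way, the expected terminal costs given $h_T$ differ by $\mathrm{tr}(W_fP_{T+1})$. Summing over $\tau\ge t$ and taking expectations given $h_{t-1}$ shows that the expected remaining costs differ by a constant. Finally, the substitution keeps the state weights positive semidefinite and leaves $W_u$ unchanged, so it defines a valid PLQG. ∎
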